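# Wasserstein Proximal Policy Gradient with an Entropy-Free Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein policy updates can train implicit policies without evaluating their densities. Their global convergence guarantees, however, rely on a soft critic, which contains the entropy of the policy. We show that this entropy never has to be computed. We give the policy one more latent variable, an inverse temperature $\lambda$ drawn uniformly from $[0,1]$, and train the critic by ordinary temporal differences on the bare reward. On general state spaces, the policy at $\lambda=1$ converges linearly to the optimal entropy-regularized policy, up to discretization error. We also determine every law of $\lambda$ for which such a critic always has a unique equilibrium, and show that the uniform law alone gives the soft optimum. Finally, when isoperimetry fails on part of the temperature range, we bound the query complexity of the method and prove a matching lower bound for all algorithms.

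## 1 Introduction

Entropy-regularized reinforcement learning (RL) is a standard framework for continuous control. It is increasingly combined with implicit policies, which are easy to sample but have no tractable density. The two fit together poorly, because the objective is defined through that density.

Wasserstein geometry solves half of this problem. The Wasserstein Proximal Policy Gradient (WPPG) of Zhu et al. (2026a) transports actions toward higher critic values and then adds Gaussian noise, so the actor needs no density. Global convergence is now known for the proximal update, the gradient flow and the Langevin discretization (Zhu et al., 2026a,b; Šiška and Zhang, 2026).

The other half is the critic. These results assume access to the soft Q-function of the current policy, exactly or with small error, and that function contains the policy's entropy. WPPG estimates it from samples of a Gaussian-convolved policy. In the worst case, this task needs exponentially many samples in the action dimension (Goldfeld et al., 2020). Other methods omit the entropy from the critic, which changes the fixed point. It has remained unclear whether an actor–critic that is density-free in both halves can solve the regularized problem.

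We answer this question with a scheme called tempered WPPG. Our results are the following.

- **An ordinary critic suffices.** With a uniformly random inverse temperature, one actor step per temporal-difference (TD) step gives an $\varepsilon$-optimal regularized policy in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations (Theorem 1). Up to the logarithm, this is the dependence on $\varepsilon$ known for the Langevin actor with an exact soft critic. The guarantee tolerates mean-square errors and needs no coverage of actions (Theorem 2).
- **The temperature law is forced.** The equilibrium is unique in every MDP if and only if the inverse temperature has a concave distribution function. It is always the soft optimum if and only if the law is uniform (Theorem 3).
- **The method has optimal tolerance to bad temperatures.** Suppose isoperimetry fails for a fraction $\delta$ of the inverse temperatures. Fix the discount factor, and let $\delta\le\tau d$, where $\tau$ is the regularization weight and $d$ the action dimension. The method reaches accuracy $O(\delta)$ with polynomially many simulator queries, and any accuracy at an extra cost $e^{O(\delta/\tau)}$. Every algorithm needs $e^{\Omega(\delta/\tau)}$ queries to reach a small multiple of $\delta$ (Theorems 4 and 5).

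### 1.1 Related Works

**On Wasserstein policy optimization.** Zhu et al. (2026a) propose the transport-and-heat splitting, but analyze the unsplit proximal update. Zhu et al. (2026b) prove an $O(\varepsilon^{-1})$ iteration bound for the Langevin actor with exact soft evaluation. Luo et al. (2026) use a split actor with an entropy-free critic, and prove convergence when the critic is frozen. In our analysis the actor and the critic move together.

**On critics without entropy.** The closest precedent is Asadi and Littman (2017). They show that TD learning with a Boltzmann policy can have several fixed points. They repair this by computing the soft maximum at each state and solving for a temperature that reproduces it. That computation is unavailable for implicit policies, and our random temperature replaces it. For diffusion policies, Wang et al. (2024) estimate the entropy and Celik et al. (2025) optimize a lower bound.

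**On normalizing constants.** The identity behind our update is thermodynamic integration (Kirkwood, 1935), whose randomized form is path sampling (Gelman and Meng, 1998). Annealing estimators of a single normalizing constant are analyzed by Ge et al. (2020) and Guo et al. (2026). Such an estimator could be run inside each step of soft value iteration, whereas our update has no inner annealing loop. Block and Shetty (2026) separate sampling from normalizing-constant estimation given samples from a fixed proposal. Our lower bound concerns policies and allows adaptive queries.

## 2 Preliminaries

### 2.1 Reinforcement Learning

Consider a discounted MDP $(\mathcal S,\mathbb R^d,P,r,\rho,\gamma)$ with a standard Borel state space, rewards in $[0,1]$ and initial distribution $\rho$. Let $H=1/(1-\gamma)$, and let $\mathcal V$ be the set of measurable functions $V:\mathcal S\to[0,H]$. For $V\in\mathcal V$, put
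$$Q_V(s,a)=r(s,a)+\gamma\int V(s')\,P(ds'\mid s,a)\in[0,H].$$
We write $\langle f,\mu\rangle=\int f\,d\mu$. All gradients are taken in the action.

### 2.2 Entropy Regularization

Let $\nu=\mathcal N(0,I_d)$ and $\tau\in(0,1]$. The regularized value and the objective are
$$V_\tau^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\tau\,\mathsf{KL}(\pi(\cdot|s_t)\|\nu)\big],\qquad J(\pi)=\langle V_\tau^\pi,\rho\rangle .$$
Up to a constant, the regularizer is an entropy bonus together with a quadratic action cost. After rescaling actions, this is the model of Zhu et al. (2026b).

Define the soft Bellman operator and, for $\lambda\in[0,1]$, the tempered Gibbs policies:
$$TV(s)=\tau\log\int e^{Q_V(s,a)/\tau}\,\nu(da),\qquad p_V^\lambda(da|s)\propto e^{\lambda Q_V(s,a)/\tau}\,\nu(da).$$
The operator $T$ is a $\gamma$-contraction of $\mathcal V$. Let $V^*$ be its fixed point and $\pi^*=p^1_{V^*}$. At each state,
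$$\tau\mathsf{KL}(\pi\|\pi^*)=\tau\mathsf{KL}(\pi\|\nu)-\langle Q_{V^*},\pi\rangle+V^*.$$
Summing along a trajectory shows that $\pi^*$ is optimal and that
$$J(\pi^*)-J(\pi)=\tau\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_\rho\,\mathsf{KL}\big(\pi(\cdot|s_t)\|\pi^*(\cdot|s_t)\big).\tag{1}$$

Let $I(q\|p)=\int|\nabla\log(q/p)|^2dq$. We say that $p$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if $I(q\|p)\ge2\alpha\,\mathsf{KL}(q\|p)$ for all $q$. The Gaussian $\nu$ satisfies $\mathrm{LSI}(1)$. By the Holley–Stroock principle, if $p$ satisfies $\mathrm{LSI}(\alpha)$, then $p'\propto e^gp$ satisfies $\mathrm{LSI}(\alpha e^{-\operatorname{osc}g})$ (Bakry et al., 2014, Ch. 5).

## 3 Tempered Wasserstein Proximal Policy Gradient

### 3.1 Derivation of the Update

An ordinary critic averages $Q_V$ over the actions that the policy plays. Suppose the policy draws $\lambda$ from a law $\omega$ on $[0,1]$ and then plays $p_V^\lambda$. The critic then applies the operator
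$$T_\omega V(s)=\int\langle Q_V(s,\cdot),p_V^\lambda(\cdot|s)\rangle\,\omega(d\lambda).$$
Omitting the entropy in the usual way corresponds to a point mass at $\lambda=1$.

**Proposition 1.** *If $\omega$ is uniform on $[0,1]$, then $T_\omega=T$. In particular, $V^*$ is the unregularized value of the policy $\int_0^1p^\lambda_{V^*}\,d\lambda$.*

*Proof.* The function $\lambda\mapsto\tau\log\int e^{\lambda Q_V/\tau}d\nu$ vanishes at $0$, equals $TV$ at $1$, and has derivative $\langle Q_V,p_V^\lambda\rangle$. The equation $V^*=T_\omega V^*$ is the ordinary Bellman evaluation equation of the stated policy. ∎

### 3.2 The Update for Implicit Policies

Take $\omega$ uniform, $V_0=0$ and $A_0\sim\nu$. Set
$$U_k^\lambda(s,a)=\lambda Q_{V_k}(s,a)-\tfrac\tau2|a|^2 .$$
For each $(s,\lambda)$, the actor takes a transport step and a heat step:
$$A_{k+\frac12}=\operatorname*{argmax}_a\Big\{U_k^\lambda(s,a)-\frac{|a-A_k|^2}{2\eta}\Big\},\qquad A_{k+1}=A_{k+\frac12}+\sqrt{2\tau\eta}\,\xi_k,\tag{2}$$
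where the $\xi_k$ are independent standard Gaussians. The critic takes a TD step of size $\beta$:
$$V_{k+1}=(1-\beta)V_k+\beta y_k,\qquad y_k(s)=\mathbb E\big[r(s,A_k)+\gamma V_k(s')\big].\tag{3}$$
The expectation is over $\lambda\sim\omega$, the action $A_k$, and $s'\sim P(\cdot|s,A_k)$.

Let $\pi_k^\lambda(\cdot|s)$ be the law of $A_k$ given $(s,\lambda)$. The behavior policy is implicit, with latent variable $(\lambda,A_0,\xi_0,\dots,\xi_{k-1})$. The output is $\pi_k^1$.

Step (2) is the WPPG splitting with the noise carried into the next iteration. Its first half solves a Wasserstein proximal problem (Zhu et al., 2026a, Proposition 1). Neither (2) nor (3) evaluates a density, a score, an entropy or a normalizing constant.

## 4 Convergence Analysis

The earlier analyses start from soft policy improvement. That argument is unavailable here, since $V_k$ is not the soft value of the current policy. We instead control the critic error and the lag of the actor together.

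### 4.1 Exact Updates

**Assumption 1 (Smoothness).** There is $L\ge\tau$ such that $Q_V(s,\cdot)$ has an $(L-\tau)$-Lipschitz gradient for all $s$ and $V\in\mathcal V$.

**Assumption 2 (Isoperimetry with defect $\delta$).** There are $\alpha\in(0,1]$, $\delta\in[0,1]$ and a Borel set $\Lambda\subset[0,1]$, with $1\in\Lambda$ and $\omega(\Lambda)\ge1-\delta$, such that $p_V^\lambda(\cdot|s)$ satisfies $\mathrm{LSI}(\alpha)$ for all $\lambda\in\Lambda$, $s\in\mathcal S$ and $V\in\mathcal V$.

*Remark 1.* By Holley–Stroock, Assumption 2 always holds with $\delta=0$ and $\alpha=e^{-H/\tau}$. Zhu et al. (2026b) obtain their constant in the same way, so the assumption only serves to record better constants. For example, $\nabla^2Q_V\preceq(1-\alpha)\tau I$ gives $\mathrm{LSI}(\alpha)$ for every $\lambda$, by strong log-concavity. The algorithm does not need to know $\Lambda$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\delta=0$. Let $0<\eta\le1/(8L)$ and $0<\beta\le\alpha\tau^2\eta/(60H^2)$. Then the iterates of (2)–(3) satisfy*
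$$\big\|V^*-V_\tau^{\pi_k^1}\big\|_\infty\le\frac{25H^6}{\tau^2}\,e^{-\beta k/H}+\frac{400H^5L^2d}{\alpha\tau^2}\,\eta .$$
*Consequently, with suitable $\eta$ and $\beta$, an error $\varepsilon\le1/2$ is reached within*
$$O\Big(\frac{H^8L^2d}{\alpha^2\tau^4\,\varepsilon}\log\frac H{\tau\varepsilon}\Big)$$
*iterations.*

*Proof sketch.* Let $e_k$ be the critic error, and let $x_k$ measure $\sqrt{\mathsf{KL}(\pi_k^\lambda\|p_{V_k}^\lambda)}$. By Proposition 1, the TD target is within $Hx_k$ of $TV_k$, so the critic contracts up to the actor's lag. The split step contracts this lag at a rate of order $\alpha\tau\eta$. Moving the critic increases it by $O(\beta(e_k+Hx_k)/\tau)$. For the stated $\beta$, the two errors therefore decay together. Appendix A gives the full proof.

### 4.2 Inexact Updates

We now allow the updates
$$A_{k+1}=A_k+\eta b_k+\sqrt{2\tau\eta}\,\xi_k,\qquad V_{k+1}=(1-\beta)V_k+\beta Y_k,\tag{4}$$
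where $Y_k\in\mathcal V$ is a fit of $y_k$. The drift $b_k$ may be random, with $\xi_k$ independent of $(A_k,b_k)$. Laws and expectations of actions refer to the actor's own randomness, with the sequence of critics held fixed.

Fix $\theta\in\{0,1\}$ and define the on-policy error
$$\sigma_k(s,\lambda)^2=\mathbb E\big|b_k-\nabla U_k^\lambda(s,A_k+\theta\eta b_k)\big|^2 .$$
It vanishes for the proximal step when $\theta=1$, and for the gradient step when $\theta=0$.

Let $\mathcal M$ be any family of state distributions that contains $\rho$ and every $P(\cdot|s,a)$. We use the seminorm
$$\|f\|^2=\sup_{\mu\in\mathcal M}\max\Big\{\int f(s,1)^2\mu(ds),\ \int\!\!\int_\Lambda f(s,\lambda)^2\,\omega(d\lambda)\mu(ds)\Big\}.$$
For a function of $s$ alone, this is $\|f\|=\sup_{\mu\in\mathcal M}\|f\|_{L^2(\mu)}$.

**Assumption 3.** There are $\sigma,\epsilon\ge0$ and $\kappa\ge1$ such that, at each iteration,
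$$\|\sigma_k\|\le\sigma,\qquad\|Y_k-TV_k\|\le\kappa\big(\|y_k-TV_k\|+\epsilon\big).$$

The second condition holds with $\kappa=1$ whenever $\|Y_k-y_k\|\le\epsilon$. Larger values of $\kappa$ accommodate regression onto a function class.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $0<\eta\le1/(8L)$ and $0<\beta\le\alpha\tau^2\eta/(60\kappa H^2)$. Put*
$$M_k=\max\Big\{\sqrt{H/\tau}\,\Big(1-\frac\beta{2H}\Big)^k,\ \ \delta+\epsilon,\ \ \frac{2\sigma+4L\sqrt{\tau\eta d}}{\tau\sqrt\alpha}\Big\}.$$
*Then the iterates of (4) satisfy $\|V_k-V^*\|\le4\kappa H^2M_k$ and*
$$J(\pi^*)-J(\pi_k^1)\le\min\Big\{\frac{25\kappa^2H^5}{\tau}M_k^2,\ \ 8\kappa H^3M_k+HM_k^2\Big\}.$$

*Remark 2.* The inexact analysis of Zhu et al. (2026a) needs a soft critic whose gradient is accurate uniformly over states and actions. Here the gradient is that of an ordinary critic, and it need only be accurate in mean square over the actions the policy plays.

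### 4.3 The Choice of Temperature Law

Now let $\omega$ be any law on $[0,1]$, and call a fixed point of $T_\omega$ in $\mathcal V$ an *equilibrium*. In the next theorem, $\tau$ and $d$ are fixed. "Every MDP" means every MDP that satisfies Assumption 1, with any discount factor.

**Theorem 3.**

*(a) Suppose $t\mapsto\omega([0,t])$ is concave on $[0,\infty)$. Then every MDP has a unique equilibrium $V^\omega$. The critic bound of Theorem 2 holds with $T_\omega,V^\omega$ in place of $T,V^*$.*

*(b) If this function is not concave, some three-state MDP has at least three equilibria.*

*(c) The soft optimal value $V^*$ is the unique equilibrium of every MDP if and only if $\omega$ is uniform on $[0,1]$.*

The proof is in Appendix B. Part (b) applies to every law with an atom in $(0,1]$. The failure found by Asadi and Littman (2017) therefore cannot be removed, for all MDPs, by mixing finitely many fixed temperatures.

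## 5 Query Complexity

A simulator query $(s,a)$ returns $r(s,a)$ and a draw from $P(\cdot|s,a)$. An algorithm returns its policy as a sampling program, which may also query the simulator. Its cost is the number of training queries plus the number needed to draw one action. In this section $\omega$ is uniform.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,p\in(0,1)$. Write $\mathrm{poly}$ for a polynomial in $d,L,H,1/\alpha,1/\tau,1/\varepsilon,\log(2/p)$ and the displayed arguments. Scheme (4) can be implemented so that each of the following holds with probability at least $1-p$.*

*(a) If $\mathcal S$ is finite, the gap $J(\pi^*)-J(\pi)$ is at most $10H^3\delta+\varepsilon$, at cost $\mathrm{poly}(|\mathcal S|)$.*

*(b) If $\mathcal S$ is finite, the gap is at most $\varepsilon$, at cost $\mathrm{poly}(|\mathcal S|)\,e^{O(H\delta/\tau)}$.*

*(c) For general $\mathcal S$, suppose we can sample a distribution $\mu$ with $\rho\le C_\mu\mu$ and $P(\cdot|s,a)\le C_\mu\mu$ for all $(s,a)$. Let $\mathcal F\subset\mathcal V$ be finite, and put*
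$$\epsilon_{\mathcal F}=\sup_{V\in\operatorname{conv}(\mathcal F\cup\{0\})}\ \min_{f\in\mathcal F}\|f-TV\|_{L^2(\mu)}.$$
*With least-squares TD fits over $\mathcal F$, the gap is at most $20\sqrt{C_\mu}\,H^3(\delta+\epsilon_{\mathcal F})+\varepsilon$, at cost $\mathrm{poly}(C_\mu,\log|\mathcal F|)$.*

The conditions in (c) are the usual ones for fitted value iteration (Munos and Szepesvári, 2008). The next theorem shows that neither the error in (a) nor the exponential in (b) can be avoided.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[\frac12,1)$, $\tau,\delta\in(0,1]$ and $d_*:=\min\{d,\delta/\tau\}\ge C$. There is a family of three-state MDPs that satisfy Assumptions 1 and 2 with defect $\delta$ and $L,1/\alpha\le(H/\tau)^C$. Any randomized algorithm that achieves*
$$J(\pi^*)-J(\pi)\le cH\tau d_*$$
*with probability at least $9/10$ on every member has worst-case cost at least $e^{cd_*}$. This remains true if queries return $r$, $P$ and all their action derivatives exactly.*

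The proofs are in Appendices C and D.

*Remark 3.* If $\delta\le\tau d$, then $\tau d_*=\delta$. For fixed $\gamma$, the two theorems then match up to constants in the accuracy and the exponent, and polynomial factors in the cost. For instance, take $\tau=d^{-2}$ and $\delta=1/d$. Accuracy $O(1/d)$ has polynomial cost, while a smaller multiple of $1/d$ has cost $e^{\Omega(d)}$. So isoperimetry at $\lambda=1$, which governs the iteration count when a soft critic is given, does not govern the cost of learning.

## 6 Conclusion

One uniformly distributed latent variable lets an ordinary TD critic do the work of a soft critic. This makes WPPG density-free in both actor and critic, with global convergence and sharp query bounds in the isoperimetric defect.

As in earlier work, $\alpha$ may be exponentially small in $H/\tau$ on unstructured problems. We have not optimized the powers of $H$ and $1/\tau$. Our policy is a composition of update steps, and we do not analyze its compression into a network of fixed size.

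## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed.
- Asadi, Littman (2017). An alternative softmax operator for reinforcement learning. ICML.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.*
- Block, Shetty (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.
- Bobkov, Houdré (1997). Isoperimetric constants for product probability measures. *Ann. Probab.*
- Celik et al. (2025). DIME: Diffusion-based maximum entropy reinforcement learning. ICML.
- Chewi, Erdogdu, Li, Shen, Zhang (2022). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. COLT.
- Childs et al. (2003). Exponential algorithmic speedup by a quantum walk. STOC.
- Ge, Lee, Lu (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. STOC.
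- Gelman, Meng (1998). Simulating normalizing constants. *Statist. Sci.*
- Goldfeld, Greenewald, Niles-Weed, Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory.*
- Guo, Tao, Chen (2026). Complexity analysis of normalizing constant estimation. ICLR; arXiv:2502.04575.
- Khinchine (1938). On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk.*
- Kirkwood (1935). Statistical mechanics of fluid mixtures. *J. Chem. Phys.*
- Luo, Zhao, Ni, Song, Kong (2026). Drift, then spread. arXiv:2610.15662.
- Madras, Randall (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*
- Munos, Szepesvári (2008). Finite-time bounds for fitted value iteration. *JMLR.*
- Simon (1997). On the power of quantum computation. *SIAM J. Comput.*
- Šiška, Zhang (2026). A note on convergence of Wasserstein policy optimization. arXiv:2605.22622.
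- Vempala, Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS.
- Wang et al. (2024). Diffusion actor-critic with entropy regulator. NeurIPS.
- Zhu, Zhang, Gao, Li (2026a). Wasserstein proximal policy gradient. arXiv:2603.02576.
- Zhu, Gao, Li (2026b). Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.

## Appendix A Proof of Theorems 1 and 2

### A.1 Technical Lemmas

**Lemma 1 (Moving the target).** *Let $p'\propto e^gp$ with $|g|\le\Delta$. For every $q$,*
$$\sqrt{\mathsf{KL}(q\|p')}\le\sqrt{\mathsf{KL}(q\|p)}+\Delta,\qquad\mathsf{KL}(q\|p')\le\mathsf{KL}(q\|p)+2\Delta .$$

*Proof.* Let $K=\mathsf{KL}(q\|p)$. We have $\mathsf{KL}(q\|p')=K-\langle g,q\rangle+\log\langle e^g,p\rangle$, which gives the second bound. Hoeffding's lemma gives $\log\langle e^g,p\rangle\le\langle g,p\rangle+\Delta^2/2$. Pinsker's inequality gives $\langle g,p-q\rangle\le\Delta\sqrt{2K}$. Hence $\mathsf{KL}(q\|p')\le(\sqrt K+\Delta/\sqrt2)^2$. ∎

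The next lemma adapts the interpolation argument of Vempala and Wibisono (2019) and a gradient estimate of Chewi et al. (2022).

**Lemma 2 (One split step).** *Let $p\propto e^{U/\tau}$ satisfy $\mathrm{LSI}(\alpha)$, let $\nabla U$ be $L$-Lipschitz, and let $\eta L\le1/8$. Suppose $A\sim q$ and $\mathbb E|b-\nabla U(A+\theta\eta b)|^2\le\sigma^2$, where $\theta\in\{0,1\}$. Let $q^+$ be the law of $A+\eta b+\sqrt{2\tau\eta}\,\xi$, where $\xi\sim\nu$ is independent of $(A,b)$. With $\zeta=\sigma+2L\sqrt{\tau\eta d}$ and $h=\alpha\tau\eta$,*
$$\mathsf{KL}(q^+\|p)\le e^{-h}\,\mathsf{KL}(q\|p)+(1-e^{-h})\frac{\zeta^2}{\alpha\tau^2}.$$

*Proof.* We may assume that the right side is finite. Since $p$ has sub-Gaussian tails, $A\in L^2$. Since $\eta L<1$, also $b\in L^2$.

Let $X_t=A+tb+\sqrt{2\tau}W_t$, where $W$ is an independent Brownian motion. Its law $q_t$ solves the continuity equation with velocity
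$$w_t(x)=\mathbb E[b\mid X_t=x]-\tau\nabla\log q_t(x).$$
As a Gaussian convolution, $q_t$ satisfies $\int|\nabla\log q_t|^2dq_t\le d/(2\tau t)$. Thus $\|w_t\|_{L^2(q_t)}$ and $I_t:=I(q_t\|p)$ are locally bounded on $(0,\eta]$. By the Wasserstein chain rule for semiconvex functionals (Ambrosio et al., 2008, §§10.1.2, 10.4), $K_t:=\mathsf{KL}(q_t\|p)$ is locally absolutely continuous there. Almost everywhere,
$$K_t'=\int\nabla\log\frac{q_t}p\cdot w_t\,dq_t\le-\tau I_t+D_t\sqrt{I_t},\qquad D_t:=\|b-\nabla U(X_t)\|_{L^2}.$$

Put $g_t=\|\nabla U(X_t)\|_{L^2}$. Write $\nabla U=\tau\nabla\log q_t-\tau\nabla\log(q_t/p)$ and integrate by parts. This gives $g_t^2\le\tau dL+\tau g_t\sqrt{I_t}$, so $g_t\le\tau\sqrt{I_t}+\sqrt{\tau dL}$. Since $|t-\theta\eta|\le\eta$ and $\|b\|_{L^2}\le D_t+g_t$,
$$D_t\le\sigma+L\eta(D_t+g_t)+L\sqrt{2\tau\eta d}\le\zeta+\tfrac18D_t+\tfrac18\tau\sqrt{I_t}.$$
Therefore
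$$K_t'\le-\tfrac67\tau I_t+\tfrac87\zeta\sqrt{I_t}\le-\tfrac\tau2I_t+\zeta^2/\tau\le-\alpha\tau K_t+\zeta^2/\tau .$$

Grönwall's inequality finishes the proof once we know that $\limsup_{t\downarrow0}K_t\le K_0$. We have $\mathbb EU(X_t)\to\mathbb EU(A)$, because $U$ grows at most quadratically. For the differential entropy $\mathsf h$,
$$\mathsf h(A)+\mathsf h(X_t-A\mid A)=\mathsf h(X_t,X_t-A)\le\mathsf h(X_t)+\mathsf h(X_t-A).$$
Bound the conditional entropy below by also conditioning on $b$. Bound $\mathsf h(X_t-A)$ above by the entropy of the centered isotropic Gaussian with the same second moment. This gives
$$\mathsf h(X_t)\ge\mathsf h(A)-\tfrac d2\log\Big(1+\frac{t\,\mathbb E|b|^2}{2\tau d}\Big),$$
which is the required bound as $t\downarrow0$. ∎

### A.2 Proof of the Main Theorems

Since $\mathcal M$ contains every transition law,
$$\|TV-TV'\|\le\|TV-TV'\|_\infty\le\|Q_V-Q_{V'}\|_\infty\le\gamma\|V-V'\|.\tag{5}$$
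Let
$$e_k=\|V_k-V^*\|,\qquad x_k=\Big\|\sqrt{\mathsf{KL}(\pi_k^\lambda\|p_{V_k}^\lambda)}\Big\|,\qquad h=\alpha\tau\eta\le\tfrac18.$$
We prove by induction that
$$x_k\le M_k,\qquad e_k\le4\kappa H^2M_k.\tag{6}$$
This holds at $k=0$, since $x_0^2\le H/\tau$ and $e_0\le H$. Assume it holds at $k$, and note that $M_{k+1}\ge(1-\frac\beta{2H})M_k$.

*Critic.* By Proposition 1,
$$y_k-TV_k=\int\langle Q_{V_k},\pi_k^\lambda-p_{V_k}^\lambda\rangle\,\omega(d\lambda).$$
The absolute value of the integrand is at most $H$. By Pinsker's inequality, it is also at most $H\sqrt{\mathsf{KL}(\pi_k^\lambda\|p_{V_k}^\lambda)}$. Use the first bound off $\Lambda$ and the second on $\Lambda$. Then $\|y_k-TV_k\|\le H(x_k+\delta)$, so $\|Y_k-TV_k\|\le2\kappa HM_k$. By (5),
$$e_{k+1}\le\Big(1-\frac\beta H\Big)e_k+2\beta\kappa HM_k\le4\kappa H^2\Big(1-\frac\beta{2H}\Big)M_k\le4\kappa H^2M_{k+1}.$$
Moreover,
$$\|V_{k+1}-V_k\|\le\beta(2\kappa HM_k+2e_k)\le10\beta\kappa H^2M_k\le\frac{h\tau}6M_k.\tag{7}$$

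*Actor.* Apply Lemma 2 at each $(s,\lambda)\in\mathcal S\times\Lambda$, and integrate. The third term in the definition of $M_k$ gives
$$\Big\|\sqrt{\mathsf{KL}(\pi_{k+1}^\lambda\|p_{V_k}^\lambda)}\Big\|^2\le e^{-h}M_k^2+(1-e^{-h})\frac{M_k^2}4\le\Big(1-\frac h3\Big)^2M_k^2 .$$
The last step uses $1-e^{-h}\ge15h/16$. Lemma 1, (5) and (7) now yield
$$x_{k+1}\le\Big(1-\frac h3\Big)M_k+\frac h6M_k\le M_{k+1}.$$
This proves (6).

*Policy gap.* The law of each $s_t$ in (1) is a mixture of members of $\mathcal M$. Hence
$$J(\pi^*)-J(\pi_k^1)\le\tau H\sup_{\mu\in\mathcal M}\int\mathsf{KL}(\pi_k^1\|\pi^*)\,d\mu .$$
By Lemma 1 with $\Delta=e_k/\tau$, this is at most
$$\tau H\min\big\{(x_k+e_k/\tau)^2,\ x_k^2+2e_k/\tau\big\}.$$
Inserting (6) and $\tau\le1$ proves Theorem 2.

For Theorem 1, let $\mathcal M$ contain all state distributions, and take $\kappa=\theta=1$ and $\sigma=\epsilon=0$. Then
$$M_k^2\le\frac H\tau e^{-\beta k/H}+\frac{16L^2\eta d}{\alpha\tau}.$$
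Apply the first gap bound with $\rho$ equal to each point mass. For the iteration count, take $\eta=\alpha\tau^2\varepsilon/(800H^5L^2d)$ and the largest allowed $\beta$. ∎

## Appendix B Proof of Theorem 3

For bounded $f$, put
$$F_f(\lambda)=\log\int e^{\lambda f}d\nu,\qquad\mathsf M(f)=\int F_f'(\lambda)\,\omega(d\lambda).$$
Then $T_\omega V=\tau\mathsf M(Q_V/\tau)$, and $\mathsf M(f+c)=\mathsf M(f)+c$ for constants $c$.

**(a)** By Khinchine's theorem (1938), a law on $[0,\infty)$ with a concave distribution function is the law of a product $Z\Theta$. Here $Z$ is uniform on $[0,1]$ and $\Theta\ge0$ is independent of $Z$. In our case $\Theta\le1$. Integrating out $Z$ gives
$$\mathsf M(f)=\mathbb E\big[F_f(\Theta)/\Theta\big],\tag{8}$$
where the ratio means $\langle f,\nu\rangle$ at $\Theta=0$.

Each map $f\mapsto F_f(\Theta)/\Theta$ is nonexpansive in the sup norm. So $T_\omega$ satisfies (5) and has a unique fixed point. The proof of (6) used only (5) and the formula for $y_k-TV_k$, which holds for $T_\omega$ by definition.

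**(b)** Differentiating under the integral gives, for bounded $u$,
$$\frac d{dx}\mathsf M(f+xu)\Big|_{x=0}=\int uD_f\,d\nu,\qquad D_f(a)=\int\partial_\lambda\big[\lambda e^{\lambda f(a)-F_f(\lambda)}\big]\,\omega(d\lambda).$$
Note that $\int D_f\,d\nu=1$.

*Step 1: some $D_f$ takes a negative value.* Fix $R>0$ and $\lambda_0\in\mathbb R$. Choose $c$ with $\nu(a_1>c)=e^{-R\lambda_0}/(2\cosh R\lambda_0)$, and let $f_j(a)=R\tanh(j(a_1-c))$. As $j\to\infty$,
$$e^{F_{f_j}(\lambda)}\to\frac{\cosh R(\lambda-\lambda_0)}{\cosh R\lambda_0}\quad\text{in }C^1[0,1].$$
Suppose all the functions $D_{f_j}$ obtained in this way were nonnegative. Evaluating them at $a_1=c$, where $f_j=0$, would give
$$\int\partial_\lambda\big[\lambda\operatorname{sech}R(\lambda-\lambda_0)\big]\,\omega(d\lambda)\ge0\qquad\text{for all }R,\lambda_0 .$$
Let $0\le\varphi\in C_c^\infty(0,\infty)$. Integrate this inequality against $\frac R\pi\frac{\varphi(\lambda_0)}{\lambda_0}\,d\lambda_0$, and let $R\to\infty$. Since $\frac R\pi\operatorname{sech}(R\,\cdot)$ is an approximate identity, we obtain $\int\varphi'\,d\omega\ge0$.

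The distribution function of $\omega$ then has a nonpositive distributional second derivative on $(0,\infty)$. Being right-continuous, it is concave on $[0,\infty)$, contrary to hypothesis.

*Step 2: the MDP.* Fix one of these functions $f$ for which $D_f$ is negative on an interval of values of $a_1$. Let $\phi(a_1)\in[0,1]$ be a nonzero smooth bump supported in that interval. For small $\varsigma>0$, the function $u=(1-\varsigma)(1-\phi)$ satisfies $\int uD_f\,d\nu>1$.

Take absorbing states $s_+$ and $s_-$ with rewards $1$ and $0$. Their equilibrium values are $H$ and $0$. At a third state $s$, the reward is $0$. Action $a$ stays at $s$ with probability $u(a)$, moves to $s_+$ with probability
$$p_+(a)=\frac{1/\gamma-u(a)}2+\frac{\tau(f(a)-\mathsf M(f))}{\gamma H},$$
and otherwise moves to $s_-$. As $\gamma\to1$, we have $p_+\to(1-u)/2$ uniformly. So for $\gamma$ close to $1$ these are valid probabilities, and $\gamma\int uD_f\,d\nu>1$. Assumption 1 holds.

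If $V(s)=v$ and $V$ has its equilibrium values at $s_\pm$, then
$$Q_V(s,\cdot)=\tfrac H2+\tau(f-\mathsf M(f))+\gamma\big(v-\tfrac H2\big)u .$$
Thus $g(v)=T_\omega V(s)$ is a continuous self-map of $[0,H]$ with $g(H/2)=H/2$ and $g'(H/2)>1$. By the intermediate value theorem, it has further fixed points in $[0,H/2)$ and in $(H/2,H]$.

**(c)** Sufficiency is Proposition 1. Conversely, uniqueness and (b) imply that (8) holds. In a one-state MDP with a smooth nonconstant reward,
$$V^\omega=H\tau\,\mathbb E\big[F_{r/\tau}(\Theta)/\Theta\big],\qquad V^*=H\tau F_{r/\tau}(1).$$
Since $F_{r/\tau}$ is strictly convex and vanishes at $0$, equality forces $\Theta=1$ almost surely. ∎

## Appendix C Proof of Theorem 4

Let $\kappa=1$ in (a) and $\kappa=2\sqrt{C_\mu}$ in (c). Set
$$\varepsilon'=\frac\varepsilon{10\kappa H^3},\qquad\sigma=\frac{\tau\sqrt\alpha\,\varepsilon'}4,\qquad\eta=\frac{\alpha\tau\varepsilon'^2}{64L^2d}.$$
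Take the largest allowed $\beta$, and run $K=\lceil(2H/\beta)\log(\sqrt{H/\tau}/\varepsilon')\rceil$ iterations. Then the first and third terms in $M_K$ are at most $\varepsilon'$.

*Actor.* One query gives an unbiased estimate $r+\gamma V_j(s')\in[0,H]$ of $Q_{V_j}(s,a)$. Estimate $\nabla Q_{V_j}(s,A_j)$ by central differences with increment $u=\sigma/(L\sqrt d)$. At each of the $2d$ points, average $N=\lceil d^2L^2H^2/\sigma^4\rceil$ queries. The resulting estimate $\hat g_j$ has mean-square error at most
$$d\Big(\frac{L^2u^2}4+\frac{H^2}{8Nu^2}\Big)\le\sigma^2 .$$
So $b_j=\lambda\hat g_j-\tau A_j$ satisfies Assumption 3 with $\theta=0$. To draw from $\pi_k^\lambda(\cdot|s)$, run the $k$ actor steps with the stored critics and fresh randomness. This costs $2dNk$ queries.

**(a)** Let $\mathcal M$ contain all distributions, and let $Y_k(s)$ be the average of $n$ independent TD targets. By Hoeffding's inequality, conditionally on the past, $n\ge H^2\varepsilon'^{-2}\log(2K|\mathcal S|/p)$ ensures $\|Y_k-y_k\|_\infty\le\varepsilon'$ for all $k<K$ with probability at least $1-p$. On this event $M_K\le\delta+\varepsilon'\le2$. Theorem 2 bounds the gap by $10H^3(\delta+\varepsilon')$.

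**(b)** For any $\delta'>\delta$, each $\lambda\in[0,1]$ is within $\delta'$ of a point of $\Lambda$. By Holley–Stroock, Assumption 2 therefore also holds with constants $(\alpha e^{-H\delta/\tau},0)$. Apply (a).

**(c)** Let $\mathcal M$ consist of all distributions dominated by $C_\mu\mu$. Then $\|f\|_{L^2(\mu)}\le\|f\|\le\sqrt{C_\mu}\|f\|_{L^2(\mu)}$ for functions of the state. Draw $n$ states from $\mu$ with one TD target each, and let $Y_k\in\mathcal F$ minimize the empirical squared loss.

The targets have conditional mean $y_k$, and the losses lie in $[0,H^2]$. Take $n\ge2H^4\varepsilon'^{-4}\log(2K|\mathcal F|/p)$. By Hoeffding's inequality, with probability at least $1-p$,
$$\|Y_k-y_k\|_{L^2(\mu)}\le\min_{f\in\mathcal F}\|f-y_k\|_{L^2(\mu)}+\varepsilon'\qquad\text{for all }k<K .$$
Since $V_k\in\operatorname{conv}(\mathcal F\cup\{0\})$, it follows that
$$\|Y_k-TV_k\|\le\sqrt{C_\mu}\big(2\|y_k-TV_k\|+\epsilon_{\mathcal F}+\varepsilon'\big).$$
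This gives Assumption 3 with $\epsilon=\epsilon_{\mathcal F}+\varepsilon'$. Now $M_K\le\delta+\epsilon_{\mathcal F}+\varepsilon'\le2\kappa H$, so Theorem 2 bounds the gap by $10\kappa H^3M_K$. ∎

## Appendix D Proof of Theorem 5

We hide a rapidly mixing graph in the reward, so that the soft value depends on its size. The graphs come from Simon's problem (1997) and carry random labels as in Childs et al. (2003). A funnel leading to a known vertex provides isoperimetry for every $\lambda\in[\delta,1]$.

### D.1 Construction

Set
$$m=\Big\lfloor\min\Big\{\frac d4,\frac\delta{50\tau}\Big\}\Big\rfloor,\quad n=2\Big\lfloor\frac m{32}\Big\rfloor,\quad B=\frac{1000}\delta,\quad R=\lceil Bm\rceil,\quad N=(2n+1)(R+1).$$
Take $C$ large enough that $n\ge240$. Then $n\asymp d_*$, and
$$Bm\le20/\tau,\qquad N\le(Bm)^2,\qquad2^nN\le e^{Bm/40}.\tag{9}$$

*The graph.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^m$ with Hamming distance at least $m/4$ and $|\mathcal C|\ge e^{m/8}\ge4^n$. Distinct codewords are at Euclidean distance at least $\sqrt m$. Fix $c_0\in\mathcal C$.

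An instance consists of a linear map $\Gamma$ on $\mathbb F_2^n$, with image $G$, and an injection $\ell:G\to\mathcal C$ with $\ell(0)=c_0$. The neighbors of $v\in G$ are $v+g_i$, where $g_i=\Gamma e_i$. In a *large* instance, $\Gamma$ is the identity. In a *small* instance, $\Gamma$ maps into $\mathbb F_2^{n/2}$.

*Arms.* Identify the first $4m$ action coordinates with $x=(x^1,x^2)\in\mathbb C^m\times\mathbb C^m$. For codewords $c,c'$, let $[c,c']_j$ be obtained from $c$ by rotating, through the angle $\pi j/R$, each coordinate in which it differs from $c'$. For each $(v,i)$, define two *arms*, with points
$$\big(\ell(v),\,[\ell(v),\ell(v+g_i)]_j\big)\quad\text{and}\quad\big([\ell(v),\ell(v+g_i)]_j,\,\ell(v)\big),\qquad j=0,\dots,R.$$
Both start at $z_v=(\ell(v),\ell(v))$. The first arm of $(v,i)$ and the second arm of $(v+g_i,i)$ end at the same point. Every arm point $z$ has $|z|^2=2m$. Each one, counted with multiplicity, contributes an *arm term* $u_z(x)=|x-z|^2/2$.

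*Funnel.* For $j=0,\dots,R$, define the *funnel terms*
$$u_j(x)=\frac j{2R}|x-z_0|^2+m\,o(j/R),\qquad o(y)=\frac3{1000}\log\frac{1001}{1+1000y},$$
where $z_0=(c_0,c_0)$. Note that $o(1)=0$ and $o(0)<1/40$.

*Reward.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{10}]$ and $0$ on $[\frac15,\infty)$. Put
$$F=\sum_je^{-Bu_j}+\sum_z\chi\big(|x-z|^2/m\big)\,e^{-Bu_z},\qquad S_t=\sum_\iota e^{-tu_\iota},\qquad u=\min_\iota u_\iota,$$
where $\iota$ runs over all terms. The funnel term $j=0$ shows that $0\le u\le m/40$.

Call an arm point *near* $x$ if $|x-z|^2<m/4$. A near point on a first arm forces $|x^1-\ell(v)|<\sqrt m/2$, which determines $v$. The same holds for second arms and $x^2$. So the funnel terms and the near terms number at most $N$ in total.

An arm term that attains $u$ has cutoff $1$. There are at most $2^nN$ arm terms, and those that are not near have $u_z\ge m/8$. For $1000\le t\le B$, it follows that
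$$e^{-Bu}\le F\le Ne^{-Bu},\qquad e^{-tu}\le S_t\le2Ne^{-tu}.\tag{10}$$
A term with cutoff below $1$ has $u_z\ge m/20$. By (9), $S_B-F\le2^nNe^{-Bm/20}\le F$, so
$$S_B/2\le F\le S_B.\tag{11}$$

*The MDP.* There are two absorbing states $s_1$ and $s_2$. The reward at $s_1$ is
$$r_1=\tau(\log F+Bm/40),$$
which lies in $[0,1]$ by (9) and (10). The reward at $s_2$ is a constant $r_2$, chosen in D.3. The initial state $s_0$ has reward $0$. It leads to $s_1$ with probability $\Phi(a_1)$, and to $s_2$ otherwise, where $\Phi$ is the standard Gaussian distribution function.

### D.2 Verification of the Assumptions

*Smoothness.* Every term satisfies $|\nabla u_\iota|^2\le2u_\iota$ and $\|\nabla^2u_\iota\|_{\mathrm{op}}\le1$. The first two derivatives of $e^{-Bu_\iota}$ are therefore bounded by $2B(1+Bu_\iota)e^{-Bu_\iota}$. This expression decreases in $u_\iota$, so it is at most $2B(1+Bm)F$.

The first two derivatives of the cutoffs are bounded by an absolute constant, and at most $N$ terms contribute at each point. By (9), the first two derivatives of $\log F$ are bounded by a fixed power of $1/\tau$. Together with $|\Phi''|\le1$, this gives Assumption 1.

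We say that $p$ has Poincaré constant $C_P$ if $\operatorname{Var}_pf\le C_P\int|\nabla f|^2dp$ for all smooth $f$. The next proof is a decomposition argument in the spirit of Madras and Randall (2002).

**Lemma 3.** *For $\lambda\in[\delta,1]$, the law proportional to $F^\lambda\nu$ has Poincaré constant at most $50N^4$.*

*Proof.* By tensorization, we may work in $\mathbb R^{4m}$. Let $t=\lambda B\ge1000$, and write $S_t\nu=\sum_\iota w_\iota\mu_\iota$ with probability measures $\mu_\iota$.

Let $y=1$ for an arm term and $y=j/R$ for a funnel term. A term centered at $z$ gives
$$\mu_\iota=\mathcal N\Big(\frac{ty}{1+ty}z,\frac I{1+ty}\Big),\qquad\log w_\iota=-m\Big[t\,o(y)+2\log(1+ty)+\frac{ty}{1+ty}\Big].$$
All arm terms have the same weight $w$. The derivative of the log-weight in $y$ is
$$tm\Big[\frac3{1+1000y}-\frac2{1+ty}-\frac1{(1+ty)^2}\Big]\ge0 .$$
So the funnel weights increase with $j$ and end at $w$.

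Consecutive Gaussians on an arm have KL divergence at most $\pi^2tm/(2R^2)$. On the funnel, consecutive precisions differ by at most $1/m$, and the divergence is at most $3/m$. In both cases, the total variation distance is at most $1/2$.

Fix a test function $f$, and put
$$f_\iota=\langle f,\mu_\iota\rangle,\qquad\mathcal E_\iota=\int|\nabla f|^2d\mu_\iota\ge\operatorname{Var}_{\mu_\iota}f,\qquad\mathcal E=\sum_\iota w_\iota\mathcal E_\iota.$$
For consecutive terms, integrate $(f_\iota-f_{\iota'})^2\le2(f-f_\iota)^2+2(f-f_{\iota'})^2$ against $\mu_\iota\wedge\mu_{\iota'}$. This gives $(f_\iota-f_{\iota'})^2\le4(\mathcal E_\iota+\mathcal E_{\iota'})$. By Cauchy–Schwarz, any two terms on one arm, or on the funnel, satisfy
$$(f_\iota-f_{\iota'})^2\le8R\sum_{\iota''\text{ from }\iota\text{ to }\iota'}\mathcal E_{\iota''}.\tag{12}$$

Let $f_v$ be the mean of $f$ under the arm Gaussian at $z_v$. Assign each arm term to the starting vertex $v(\iota)$ of its arm, and assign the funnel to the vertex $0$. The last funnel Gaussian is the arm Gaussian at $z_0$. Weights do not decrease on the way from a term to its vertex, so (12) gives
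$$\sum_\iota w_\iota(f_\iota-f_{v(\iota)})^2\le8R(R+1)\,\mathcal E .$$

Let $\bar f$ be the average of the $f_v$. Pull back along $\Gamma$ and use the Poincaré inequality on the discrete cube. Then apply (12) to the two arms that join $v$ to $v+g_i$. Each arm is used once, so
$$\sum_v(f_v-\bar f)^2\le\frac14\sum_{v,i}(f_v-f_{v+g_i})^2\le\frac{4R\,\mathcal E}w .$$

Each vertex carries total weight at most $Nw$. Therefore
$$\int(f-\bar f)^2S_t\,d\nu\le\big(1+16R(R+1)+8RN\big)\mathcal E\le25N^2\int|\nabla f|^2S_t\,d\nu .$$
Finally, (10) gives $1/(2N)\le F^\lambda/S_t\le N$, which costs a factor $2N^2$. ∎

*The initial state.* At $s_0$, the first coordinate of $p_V^\lambda$ has density $q(y)\propto e^{\vartheta\Phi(y)-y^2/2}$, with $|\vartheta|\le H/\tau$. By symmetry, assume $\vartheta\ge0$. On $[0,\infty)$ we have $(\log q)''\le-1$. Let $y_*\ge0$ be the mode.

- For $y\ge y_*$, strong concavity gives $\int_y^\infty q\le\sqrt{\pi/2}\,q(y)$.
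- For $y\le0$, monotonicity of $\Phi$ gives $\int_{-\infty}^yq\le\sqrt{\pi/2}\,q(y)$.
- For $0\le y\le y_*$, the two arguments together give $\int_{-\infty}^yq\le\sqrt{2\pi}\,q(y)$.

A density on the line whose smaller tail at each $y$ is at most $Kq(y)$ has Poincaré constant at most $4K^2$ (Bobkov and Houdré, 1997). So the constant at $s_0$ is at most $8\pi$. At $s_2$, the Gibbs policy is $\nu$.

*From Poincaré to log-Sobolev.* Let $p\propto e^\psi\nu$ and $D=\operatorname{osc}\psi+\|\nabla\psi\|_\infty^2$. The Gaussian LSI gives, for every $q$,
$$\mathsf{KL}(q\|p)\le\tfrac12I(q\|\nu)+\operatorname{osc}\psi\le I(q\|p)+D .$$
This inequality and a Poincaré constant $C_P$ imply $\mathrm{LSI}(\alpha)$ with $1/\alpha\le2+C_P(1+D/2)$ (Bakry et al., 2014, Proposition 5.1.3). At all three states, $C_P$ and $D$ are polynomial in $H/\tau$. Hence Assumption 2 holds with $\Lambda=[\delta,1]$.

### D.3 A Good Policy Distinguishes the Instances

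Let $w$ be the arm weight at $t=B$, which does not depend on the instance. By (11),
$$n(R+1)w|G|\le\int F\,d\nu\le3n(R+1)w|G|.$$
Also $V^*(s_1)=H\tau\big(Bm/40+\log\int F\,d\nu\big)$. Choose
$$r_2=\tau\Big(\frac{Bm}{40}+\log\big(n(R+1)w\big)+\frac{3n}4\log2\Big).$$
Then $V^*(s_1)-Hr_2$ is at least $H\tau n/8$ in a large instance, and at most $-H\tau n/8$ in a small one. Since $V^*(s_1)\in[0,H]$ in both cases, $r_2\in[0,1]$.

It follows that $\pi^*(\cdot|s_0)\propto e^{\vartheta\Phi(a_1)}\nu$ with $|\vartheta|\ge\gamma Hn/8\ge30$. The sign of $\vartheta$ is positive exactly in the large instances.

Under $\nu$, the variable $\Phi(a_1)$ is uniform on $[0,1]$. In a large instance, at $s_0$,
$$\mathsf{KL}(\pi\|\pi^*)\ge\vartheta\,\mathbb E_\pi[1-\Phi(a_1)]+\log\frac{1-e^{-\vartheta}}\vartheta\ge\vartheta\Big(\mathbb E_\pi[1-\Phi(a_1)]-\frac18\Big).$$
By (1), a policy with gap at most $\gamma H\tau n/64$ therefore has $\mathbb E_\pi\Phi(a_1)\ge3/4$. By symmetry, it has $\mathbb E_\pi\Phi(a_1)\le1/4$ in a small instance.

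Suppose an algorithm achieves this gap with probability at least $9/10$. Run it, draw one action at $s_0$, and answer "large" with probability $\Phi(a_1)$. The answer is correct with probability at least $27/40$ on every instance.

### D.4 Few Queries Do Not

A *graph query* submits a codeword. It returns $(\ell(v+g_i))_{i\le n}$ if the codeword is $\ell(v)$ for some $v$, and a rejection otherwise.

Two graph queries simulate any MDP query. Decode each of $x^1,x^2$ to the unique codeword at distance less than $\sqrt m/2$, if there is one, and submit it. This reveals all near arm points. The cutoffs of all other arm terms vanish in a neighborhood of $x$, so $r_1$ and all its derivatives at $x$ are determined. The rest of the MDP does not depend on the instance.

Draw $\ell$ uniformly at random, and in the small case draw $\Gamma$ uniformly first. Compare both cases with the following ideal oracle. It keeps a set $\mathcal W\subset\mathbb F_2^n$ of labeled points, initially $\{0\}$ with label $c_0$. Given the label of $y\in\mathcal W$, it assigns each unlabeled neighbor $y+e_i$ a uniform codeword that has been neither used nor rejected. It then returns the labels of all the neighbors. It rejects every other query.

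Fix $\Gamma$, and consider an algorithm that makes $q\le2^{n/8}$ graph queries. Given the real transcript, the unrevealed labels form a uniform injection into the codewords that are neither revealed nor rejected. The real and ideal runs can thus be coupled to agree until one of two events occurs.

1. The algorithm guesses an unrevealed label. At each query, this has probability at most $2^n/(4^n-q(n+1)-1)\le2^{1-n}$.
2. The map $\Gamma$ fails to be injective on $\mathcal W$. This is impossible in the large case. In the small case, the ideal run is independent of $\Gamma$ and $|\mathcal W|\le qn+1$. So the probability is at most $(qn+1)^22^{-n/2}$.

The two real transcripts are therefore within total variation distance
$$4q\,2^{-n}+(qn+1)^22^{-n/2}<\tfrac14 .$$
No test can then have average success probability above $5/8$, which is less than $27/40$. Hence a gap of at most $\gamma H\tau n/64$ requires more than $2^{n/8-1}$ MDP queries. Since $n\asymp d_*$ and $\gamma\ge1/2$, this proves Theorem 5. ∎
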